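\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{statement}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pb}{\underline{P}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\val}{val}

\title{Complete Depth Efficiency for Recurrent Networks,\\ LSTMs and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative recurrent networks are completely depth efficient: for almost all weights, a shallow network needs exponential size to realize the same score function. For rectifier tensor networks this fails, and for the architectures used in practice the question has remained open. We prove complete depth efficiency for tanh RNNs and LSTMs with shared weights, and for softmax transformers. The competing network may have any architecture built from semialgebraic operations, exponentials and logarithms, and only the last two count towards its depth. On sequences of length $T$ over $M$ tokens, a network of depth $k\le T-2$ needs $\min(M^T,RM^{T-k-1})$ parameters to realize almost any tanh RNN of width $R$. This is optimal up to adding the number of weights of the RNN. For every $L\ge2$, almost every transformer with $L$ blocks needs exponentially many parameters to be realized with $L-1$ blocks. Up to a factor linear in the depth, the lower bounds also hold for arbitrarily accurate approximation with unbounded weights. The proofs replace matricization ranks by a new rank, which we control using Ax's theorem on the exponential function.
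\end{abstract}

\section{Introduction}

An architecture is \emph{depth efficient} if it realizes functions that shallower networks can realize only at exponential cost. Its depth efficiency is \emph{complete} if this happens for all weights outside a set of measure zero. Completeness was proved for convolutional networks with product pooling \citep{css} and for multiplicative RNNs \citep{kno}. \citet{kho} moved closer to practice by studying recurrent tensor networks with rectifier nonlinearities. They found that depth efficiency holds there but is not complete. Their separation uses weights that change with time, and it is proved against one specific shallow architecture. They left open the case of shared weights, and proposed extending the theory to LSTMs and attention.

In this paper we prove complete depth efficiency for standard tanh RNNs, LSTMs and softmax transformers, and we allow the competing network to have almost the same depth. A recurrent network has one obvious shortcut: store its state for every prefix in a table, and compute only the last few steps. We show that for almost all weights this is essentially the best possible shortcut, at every depth. For transformers and for feedforward tanh networks we show that removing a single layer already costs exponentially many parameters. As in the works above, these are statements about real-valued score functions on a finite grid of inputs. They use no unproved hypothesis.

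\section{Related work}

The tensor approach to expressivity compares ranks of matricizations of a grid tensor \citep{css,cs,kno,kho}. It has also been applied to self-attention with the softmax removed \citep{levine}. It cannot prove our results, because a single sigmoid neuron with two additive inputs already produces a Cauchy matrix up to scaling, and such a matrix has full rank.

For continuous inputs, exponential separations were obtained by \citet{es} and \citet{telgarsky}, and recently between all adjacent depths of ReLU networks by \citet{safran}. These results use specially constructed targets. Robust separations for regular targets at larger depths run into open problems on threshold circuits \citep{vs}; see \citet{lrww} for the state of the art on sigmoid networks computing Boolean functions. The closest result to ours on discrete inputs is due to \citet{km}. They construct a real-valued function on $\{0,1\}^T$, computed by a narrow ReLU network of depth $T+1$, whose exact computation at depth $k$ and width $w$ requires $w^k=\Omega(2^T)$. Our bounds concern exponential nonlinearities. They hold for almost all weights, separate adjacent depths, and allow arbitrary ReLU subnetworks in the competitor free of charge.

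Among sequence models, \citet{liu} showed that transformers of logarithmic depth simulate all finite automata, while \citet{merrill} gave obstructions to parallelizing nonlinear RNNs that rest on complexity assumptions. \citet{cpw} proved an unconditional depth separation for causal transformers of bounded precision on a composition task, with a lower bound polynomial in the sequence length. These works treat discrete outputs and are not implied by ours.

Our tools have classical sources. Counting nested exponentials and logarithms goes back to Liouville \citep{ritt}. The differential forms we use, and their independence, are due to \citet{ax}, and we apply them to real numbers through a theorem of \citet{kirby}. Bounding the number of precomputed parameters by a transcendence degree is standard in algebraic complexity \citep[Chapter~5]{bcs}. Telling neurons apart by their poles follows \citet{fefferman}. Our treatment of limits uses a variant of the valuation inequalities of Abhyankar and \citet{wilkie}. Schanuel's conjecture, the arithmetic counterpart of Ax's theorem, was applied to graph networks by \citet{kl}. To our knowledge, the operator that measures depth (Lemma~\ref{lem:operator}) and the rank bound derived from it (Theorem~\ref{thm:rank}) are new.

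\section{Architectures}

\subsection{Score functions and grid tensors}

Fix $M\ge2$ templates, or tokens, and a length $T\ge2$. An input is a word $x=(x_1,\dots,x_T)$ in these tokens. The \emph{grid tensor} of a score function $\ell$ is the array of its $M^T$ values $\G_x=\ell(x)$. We write $\G(\theta)$ for the grid tensor of a network with weights $\theta\in\R^n$, and ``almost all'' refers to Lebesgue measure on $\R^n$. Under the usual assumption that the feature matrix is invertible, an input layer can assign an arbitrary vector to each template. We therefore regard these vectors themselves as weights.

\subsection{Recurrent networks}

Both models below have width $R\ge1$, zero initial state, weights shared across time, and score $\ell(x)=\langle v,h_T\rangle$.

\paragraph{Tanh RNN} The hidden state is $h_t=\tanh(Wh_{t-1}+b_{x_t})\in\R^R$, so $n=R^2+MR+R$.

\paragraph{LSTM} Let $\sigma(y)=1/(1+e^{-y})$ and $y^\gamma_t=W^\gamma h_{t-1}+b^\gamma_{x_t}$ for $\gamma\in\{\mathsf i,\mathsf f,\mathsf o,\mathsf g\}$. Then
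\[
c_t=\sigma(y^{\mathsf f}_t)\odot c_{t-1}+\sigma(y^{\mathsf i}_t)\odot\tanh(y^{\mathsf g}_t),\qquad h_t=\sigma(y^{\mathsf o}_t)\odot\tanh(c_t),
\]
so $n=4R^2+4MR+R$.

\subsection{Transformers and feedforward networks}

\paragraph{Transformer} The residual stream starts at $z_j=e_{x_j}+p_j\in\R^R$, with learned token and position embeddings. Each of $L$ blocks has its own weights and applies two sublayers in turn:
\begin{align*}
z_i&\leftarrow z_i+\sum_{\text{heads}}\ \sum_{j\in S(i)}\alpha_{ij}\,W_OW_V\,\nu(z_j),\qquad \alpha_{ij}\propto\exp\langle W_Q\nu(z_i),W_K\nu(z_j)\rangle,\\
z_i&\leftarrow z_i+W_2\,\phi(W_1\nu(z_i)+b_1)+b_2 .
\end{align*}
Here $\sum_j\alpha_{ij}=1$, and $S(i)$ is either $\{1,\dots,i\}$ or $\{1,\dots,T\}$. The score is $\langle v,\nu(z_T)\rangle$. The map $\nu$ is the identity, RMS normalization, or (for $R\ge2$) layer normalization, with learned gains and a fixed stabilizing constant $\epsilon>0$. The activation $\phi$ is either ReLU or \emph{smooth}, by which we mean $\phi(y)=y/(1+e^{-Q(y)})$ for a polynomial $Q$ with $Q'(1)\ne0$. This includes SiLU and the tanh form of GELU. All widths and the number of heads are arbitrary positive integers.

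\paragraph{Feedforward tanh network} There are $L$ fully connected hidden layers of arbitrary widths and a linear output. The first hidden layer is $\tanh(\sum_t b_{t,x_t})$.

\section{Generalized networks of bounded depth}

\subsection{The competing networks}

Fix a countable field $C\subset\R$ containing all hard-wired constants, for example the computable reals. A \emph{generalized network} with $P$ parameters consists of one finite circuit for each input $x$. All circuits read the same vector $w\in\R^P$, and otherwise they may be unrelated. A gate is $\exp$, $\log$, or any semialgebraic function defined over $C$, with any number of arguments. Gates may be partial functions, and we consider only those $w$ at which all of them are defined. The \emph{depth} is the largest number of $\exp$ and $\log$ gates on a path.

Thus sums, products, division, ReLU, maxima, normalization and hard attention are free, and the number of gates is unrestricted. ReLU networks and linear recurrences have depth $0$. The shallow networks of \citet{kho} have depth at most $2$ for every nonlinearity considered there. A transformer with $L$ blocks has depth at most $L$ with ReLU, and at most $2L$ with a smooth activation or SwiGLU.

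For a tensor $\G$, let $P_k(\G)$ be the least number of parameters of a generalized network of depth at most $k$ that realizes $\G$. Let $\Pb_k(\G)\le P_k(\G)$ be the least number of parameters of such a network whose grid tensors come arbitrarily close to $\G$ as $w$ varies. The parameters may diverge during the approximation, as in the definition of border rank.

It is convenient to describe these networks by fields. Call a subfield of $\R$ \emph{closed} if it contains every real number algebraic over it. For a finite set $w\subset\R$, let $K_0(w)$ be the smallest closed field containing $C$ and $w$. Let $K_j(w)$ be the smallest closed field containing $K_{j-1}(w)$, the exponentials of its elements, and the logarithms of its positive elements. The value of a semialgebraic gate is algebraic over $C$ and its arguments. Hence all outputs of a network of depth $k$ lie in $K_k(w)$.

Enlarging $C$ only strengthens our lower bounds. In their proofs we take $C$ to be exponentially algebraically closed (see Appendix~\ref{app:ax}). It then remains countable, is closed in the above sense, and is stable under $\exp$.

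\subsection{Path rank}\label{sec:path}

A \emph{layered family} with $D$ levels is a finite set of gates $g$, each with a level in $\{1,\dots,D\}$, an argument $u_g$ and an output $e^{u_g}$. The argument is a formula in $\theta$, constants from $C$, and outputs of gates of lower levels. Each entry $\G_x$ is a formula in $\theta$, constants, and outputs of any gates. Formulas use arithmetic operations and square roots, with nonzero denominators and positive radicands for all $\theta\in\R^n$. All these quantities are therefore analytic functions of $\theta$.

Let $J_j(\theta)$ be the matrix with entries
\[
(J_j)_{gg'}=e^{u_{g'}}\,\frac{\partial u_g}{\partial (e^{u_{g'}})},\qquad g\text{ of level }j,\quad g'\text{ of level }j-1,
\]
where the formula for $u_g$ is differentiated with all its other inputs fixed. Define $J_{D+1}$ in the same way, with $\G_x$ in place of $u_g$. For a level $s$ put
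\[
\Pi(\theta)=J_{D+1}J_D\cdots J_{s+1}.
\]
The entry $\Pi_{xg}$ is the part of the backpropagated derivative of $\G_x$ with respect to $u_g$ that passes through every later level.

Let $[u]$ be the class of a function $u:\R^n\to\R$ modulo the real span of the constant functions and the arguments of levels below $s$. The \emph{path rank} at level $s$ is
\begin{equation}\label{eq:rho}
\rho_s=\max_{\theta}\ \dim\spn_\R\Big\{\sum_{g\text{ of level }s}\Pi_{xg}(\theta)\,[u_g]\ :\ x\text{ an input}\Big\}.
\end{equation}
In this formula the coefficients $\Pi_{xg}(\theta)$ are numbers, while the $u_g$ remain functions. The dimension is the rank of a matrix analytic in $\theta$, so the maximum is attained for almost all $\theta$.

\section{Main results}

We first prove a bound for all layered families and then apply it to each architecture. Proofs of the lemmas are given in Appendix~\ref{app}.

\subsection{Path rank bounds the number of parameters}

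\begin{theorem}[Rank bound]\label{thm:rank}
Consider a layered family with $D$ levels. For almost all $\theta$ and all $0\le k<D$,
\[
P_k(\G(\theta))\ge\rho_{D-k},\qquad \Pb_k(\G(\theta))\ge\frac{\rho_{D-k}}{k+1}.
\]
\end{theorem}

The proof rests on two lemmas. A \emph{derivation} from $\R$ to a real vector space is an additive map $\dd$ with $\dd(ab)=a\,\dd b+b\,\dd a$. No continuity is assumed. Its kernel is a closed field. For $a\in\R$ put
\[
\omega(a)=e^{-a}\,\dd(e^a)-\dd a .
\]
The map $\omega$ is $\Q$-linear.

\begin{lemma}\label{lem:operator}
For almost all $\theta\in\R^n$ there are a real vector space $\Omega$, a derivation $\dd:\R\to\Omega$ that vanishes on $C$ and on $\theta_1,\dots,\theta_n$, and a linear operator $A$ on $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] If $a_1,\dots,a_m$ are $\Q$-linearly independent modulo $C$, then $\omega(a_1),\dots,\omega(a_m)$ are linearly independent over $\R$.
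\item[(ii)] $A\,\omega(a)=\dd a$ for every $a\in\R$.
\end{enumerate}
\end{lemma}

The operator $A$ does not depend on any network. We will see that $A(A+1)$ removes one layer from every computation, so it can be applied to both networks at once. The second lemma reduces approximation to exact realization.

\begin{lemma}\label{lem:limit}
If $\Pb_k(\G)\le P$, then all entries of $\G$ lie in $K_k(w')$ for some set $w'$ of at most $(k+1)P$ real numbers.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $s=D-k$. Choose $\theta$ such that Lemma~\ref{lem:operator} applies, the maximum in \eqref{eq:rho} is attained, and every nonconstant rational combination of the functions $u_g$ takes a value outside $C$ at $\theta$. The last condition removes countably many level sets of nonconstant analytic functions, so almost all $\theta$ qualify. Suppose that all entries of $\G=\G(\theta)$ lie in $K_k(w)$. By Lemma~\ref{lem:limit}, both claims follow once we show $|w|\ge\rho_s$.

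\emph{The competing network.} Regard $\Omega$ as a module over the polynomial ring $\R[X]$, with $X$ acting as $A$. Let $\mathcal N$ be the submodule generated by the elements $\dd w_i$, and put $B=A(A+1)$. We claim that
\begin{equation}\label{eq:kill}
B^j\,\dd y\in\mathcal N\qquad\text{for all }y\in K_j(w).
\end{equation}
The map $y\mapsto B^j\dd y$ is a derivation into $\Omega/\mathcal N$, so its kernel is a closed field. For $j=0$ this field contains $C$ and $w$. Property (ii) gives
\[
A\,\dd(e^a)=e^a(A+1)\,\dd a,
\]
and therefore
\[
B^j\dd(e^a)=e^a(A+1)^2B^{j-1}\dd a,\qquad B^j\dd a=e^{-a}A^2B^{j-1}\dd(e^a).
\]
So the kernel for $j$ contains the kernel for $j-1$, along with its exponentials and logarithms. This proves \eqref{eq:kill} by induction.

\emph{The layered family.} Write $\omega_g=\omega(u_g(\theta))$, and let $\mathcal G_j$ be the span of the $\omega_g$ of levels at most $j$, with $\mathcal G_j=0$ for $j\le0$. We have $\dd(e^{u_g})=e^{u_g}(\omega_g+\dd u_g)$, where all quantities are evaluated at $\theta$. A derivation obeys the chain rule for arithmetic operations and square roots, and $\dd\theta_i=0$. Induction on the level $j$ of $g$ now gives
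\[
A\omega_g=\dd u_g\in\mathcal G_{j-1},\qquad \dd u_g\equiv\sum_{g'}(J_j)_{gg'}\,\omega_{g'}\pmod{\mathcal G_{j-2}}.
\]
In the same way $\dd\G_x\equiv\sum_g(J_{D+1})_{xg}\,\omega_g$ modulo $\mathcal G_{D-1}$. Thus $A$ maps $\mathcal G_j$ into $\mathcal G_{j-1}$, and $A+1$ acts as the identity on $\mathcal G_j/\mathcal G_{j-1}$. It follows that
\begin{equation}\label{eq:lead}
B^k\dd\G_x\in\mathcal G_s,\qquad B^k\dd\G_x\equiv\sum_{g\text{ of level }s}\Pi_{xg}(\theta)\,\omega_g\pmod{\mathcal G_{s-1}}.
\end{equation}
By (i), the linear relations among the $\omega_g$ are spanned by the rational relations among the numbers $u_g(\theta)$ modulo $C$. By the choice of $\theta$, each of these also holds among the functions $u_g$ modulo constants. Hence $\omega_g\mapsto[u_g]$ defines a linear map on $\mathcal G_s/\mathcal G_{s-1}$. Applying it to \eqref{eq:lead} shows that the elements $B^k\dd\G_x$ span a space of dimension at least $\rho_s$ in $\mathcal G_s/\mathcal G_{s-1}$.

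\emph{Comparison.} By \eqref{eq:kill} and \eqref{eq:lead}, these elements lie in the submodule $\mathcal N\cap\mathcal G_s$. Since $\R[X]$ is a principal ideal domain and $\mathcal N$ has $|w|$ generators, this submodule is generated by at most $|w|$ elements. So is its image in $\mathcal G_s/\mathcal G_{s-1}$. There $A$ acts as zero, so the image has real dimension at most $|w|$. Hence $|w|\ge\rho_s$.
\end{proof}

\subsection{Expressivity of recurrent networks}

\begin{theorem}[Recurrent networks]\label{thm:rnn}
Fix $M\ge2$ and $R\ge1$. For almost all weights $\theta\in\R^n$, the following hold simultaneously for all $T\ge2$.
\begin{enumerate}
\item[(a)] For the tanh RNN and $0\le k\le T-2$, put $\rho=\min(M^T,RM^{T-k-1})$. Then
\[
\rho\le P_k(\G(\theta))\le\rho+n .
\]
\item[(b)] For the LSTM and $0\le k\le2T-2$, put $\rho=M^{T-\lceil k/2\rceil}$. Then
\[
\rho\le P_k(\G(\theta))\le5R\rho+n .
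\]
\end{enumerate}
In both cases $\Pb_k(\G(\theta))\ge\rho/(k+1)$.
\end{theorem}

For instance, a transformer with $L\le T/2-1$ blocks needs at least $M^{T-2L-1}/(2L+1)$ parameters to approximate arbitrarily well a typical tanh RNN with a single neuron. With polynomially many parameters it needs $T/2-O(\log T)$ blocks. The lower bounds come from the following computation.

\begin{lemma}\label{lem:rnn}
The tanh RNN is a layered family with $D=T$ and $\rho_s\ge\min(M^T,RM^{s-1})$ for $2\le s\le D$. The LSTM is a layered family with $D=2T$ and $\rho_s\ge M^{\lfloor s/2\rfloor}$ for $2\le s\le D$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
For the lower bounds combine Theorem~\ref{thm:rank} with Lemma~\ref{lem:rnn}, and take the union of the exceptional sets over $T$.

For the upper bounds, write $h_q$ and $c_q$ for the states after reading a word $q$. In (a), a full table has $M^T$ parameters. Alternatively, store $W$, $v$, the vectors $e^{2b_a}$, and the vectors $e^{2Wh_q}$ for all $q$ of length $T-k-1$. Then $h_{T-k}$ is a rational function of the parameters, and each of the remaining $k$ steps needs one layer of exponentials.

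In (b), let $t=T-\lceil k/2\rceil$. For even $k$, store $\theta$ and all $h_q,c_q$ with $|q|=t$. Each remaining step needs depth two. For odd $k$, store $c_q$ and the exponentials of the four vectors $W^\gamma h_q$, and replace the biases in $\theta$ by their exponentials. Then $c_{t+1}$ has depth zero, $h_{t+1}$ has depth one, and $(k-1)/2$ steps remain.
\end{proof}

\subsection{Expressivity of transformers and feedforward networks}

Put $D=2L$ for a transformer with $L$ blocks and a smooth activation. Put $D=L$ for a ReLU transformer with $L$ blocks and for a tanh network with $L$ hidden layers.

\begin{theorem}[Transformers and feedforward networks]\label{thm:tf}
For each of these architectures with $L\ge2$, and for almost all $\theta$,
\[
P_{D-2}(\G(\theta))=M^T,\qquad \Pb_{D-2}(\G(\theta))\ge\frac{M^T}{D-1}.
\]
\end{theorem}

In other words, at depth $D-2$ no exact representation has fewer parameters than the table of all scores.

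\begin{lemma}\label{lem:tf}
For $L\ge2$, each of these architectures is a layered family with $D$ levels and $\rho_2=M^T$. For the ReLU transformer this holds after every occurrence of ReLU, for every input and position, is replaced by multiplication by an arbitrarily prescribed element of $\{0,1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tf}]
Apply Theorem~\ref{thm:rank} and Lemma~\ref{lem:tf}. In the ReLU case there are finitely many replacements, and at each $\theta$ one of them gives the true grid tensor. The full table gives $P_{D-2}\le M^T$.
\end{proof}

\begin{corollary}[Depth hierarchy]\label{cor}
Let $L\ge2$. For almost all weights of a network in Theorem~\ref{thm:tf}, a network of the same kind with $L-1$ blocks or hidden layers, arbitrary widths and $P$ weights can realize the same grid tensor only if
\[
P\ge M^T\quad\text{(smooth transformers, tanh networks)},\qquad P+HM^2T^2\ge M^T\quad\text{(ReLU transformers)}.
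\]
Here $H\le P$ is its number of heads. For arbitrarily accurate approximation the same holds with $M^T/(D-1)$ in place of $M^T$.
\end{corollary}

\begin{proof}
In each case we bring the smaller network to depth $D-2$. A smooth transformer with $L-1$ blocks already has this depth. In a tanh network, use the numbers $e^{2b_{t,a}}$ as parameters in place of $b_{t,a}$, which makes the first layer rational. In a ReLU transformer, an attention score of the first block depends only on the head and on $(i,x_i,j,x_j)$. Treat the exponentials of these at most $HM^2T^2$ scores as extra parameters. None of these changes shrinks the set of realizable tensors.
\end{proof}

\paragraph{Scope} A fixed network that is smaller than our bounds on $\Pb_k$ stays at a positive distance from $\G(\theta)$. This is an open condition on $\theta$, so it holds on an open set of full measure, which contains a dense set of rational weights. We do not bound the distance from below, and we claim nothing about the signs of the scores or about Boolean circuit classes. For RNNs, an exponential bound at a fixed error cannot hold for almost all weights: when $\|W\|<1$, the score is approximated to any fixed error by a function of boundedly many final tokens \citep{mh}. Activations that cannot be written with our gates, such as the erf form of GELU, are not covered.

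\section{Conclusion}

We have shown that complete depth efficiency holds for tanh RNNs and LSTMs with shared weights and for softmax transformers. For recurrent networks we determined the whole trade-off between depth and the number of parameters. For transformers and tanh networks we obtained an exponential separation between any two adjacent depths. Theorem~\ref{thm:rank} reduces the same question for any other layered family to a rank computation. The main question left open is how the approximation error depends on the size of the shallower network, in particular for recurrent networks that are not contractive.

\begin{thebibliography}{99}\small
\bibitem[Ax(1971)]{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\bibitem[B\"urgisser et~al.(1997)]{bcs} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[Chen et~al.(2024)]{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.
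\bibitem[Cohen et~al.(2016)]{css} N.~Cohen, O.~Sharir, and A.~Shashua. On the expressive power of deep learning: A tensor analysis. In \emph{COLT}, 2016.
\bibitem[Cohen and Shashua(2016)]{cs} N.~Cohen and A.~Shashua. Convolutional rectifier networks as generalized tensor decompositions. In \emph{ICML}, 2016.
\bibitem[van den Dries et~al.(1997)]{dmm1} L.~van den Dries, A.~Macintyre, and D.~Marker. Logarithmic-exponential power series. \emph{J. London Math. Soc.}, 56:417--434, 1997.
\bibitem[van den Dries et~al.(2001)]{dmm2} L.~van den Dries, A.~Macintyre, and D.~Marker. Logarithmic-exponential series. \emph{Ann. Pure Appl. Logic}, 111:61--113, 2001.
\bibitem[Eldan and Shamir(2016)]{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem[Fefferman(1994)]{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10:507--555, 1994.
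\bibitem[Khrulkov et~al.(2018)]{kno} V.~Khrulkov, A.~Novikov, and I.~Oseledets. Expressive power of recurrent neural networks. In \emph{ICLR}, 2018.
\bibitem[Khrulkov et~al.(2019)]{kho} V.~Khrulkov, O.~Hrinchuk, and I.~Oseledets. Generalized tensor models for recurrent neural networks. In \emph{ICLR}, 2019.
\bibitem[Kirby(2010)]{kirby} J.~Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.}, 42:879--890, 2010.
\bibitem[Kojelis and Lutz(2026)]{kl} D.~Kojelis and C.~Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.
\bibitem[Krishnan and Mossel(2026)]{km} N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
\bibitem[Levine et~al.(2020)]{levine} Y.~Levine, N.~Wies, O.~Sharir, H.~Bata, and A.~Shashua. Limits to depth efficiencies of self-attention. In \emph{NeurIPS}, 2020.
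\bibitem[Li et~al.(2026)]{lrww} J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.
\bibitem[Liu et~al.(2023)]{liu} B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy, and C.~Zhang. Transformers learn shortcuts to automata. In \emph{ICLR}, 2023.
\bibitem[Merrill et~al.(2026)]{merrill} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin, and A.~Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
\bibitem[Miller and Hardt(2019)]{mh} J.~Miller and M.~Hardt. Stable recurrent models. In \emph{ICLR}, 2019.
\bibitem[Ritt(1948)]{ritt} J.~F. Ritt. \emph{Integration in Finite Terms}. Columbia University Press, 1948.
\bibitem[Rosenlicht(1976)]{ros} M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.}, 65:485--492, 1976.
\bibitem[Safran(2026)]{safran} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
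\bibitem[Telgarsky(2016)]{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem[Vardi and Shamir(2020)]{vs} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. In \emph{NeurIPS}, 2020.
\bibitem[Wilkie(1996)]{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Differential forms and the operator $A$}\label{app:ax}

For fields $C\subset K$ of characteristic zero, let $\dd:K\to\Omega_{K/C}$ be the universal derivation vanishing on $C$. We use two standard facts. Every derivation $\partial:K\to K$ that vanishes on $C$ defines a $K$-linear functional on $\Omega_{K/C}$ sending $\dd a$ to $\partial a$. For an intermediate field $F$, the $K$-span of $\dd F$ has dimension $\trdeg(F/C)$.

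The next statement is the central step in the theorem of \citet{ax}. We recall its proof.

\begin{statement}\label{prop:ax}
Let $K$ be a field of characteristic zero with a set of derivations whose common kernel is $C$. Suppose that $u_i\in K$ and $z_i\in K^\times$ satisfy $\partial z_i=z_i\,\partial u_i$ for all these derivations, and that the $u_i$ are $\Q$-linearly independent modulo $C$. Then the forms $\omega_i=\dd z_i/z_i-\dd u_i$ are $K$-linearly independent in $\Omega_{K/C}$.
\end{statement}

\begin{proof}
Each $\partial$ acts on forms by the Lie derivative $a\,\dd b\mapsto(\partial a)\,\dd b+a\,\dd(\partial b)$, which annihilates every $\omega_i$. Take a shortest relation $\sum c_i\omega_i=0$ with one coefficient equal to $1$. Then $\sum(\partial c_i)\omega_i=0$ is shorter, so all $c_i$ lie in $C$. Write $c_i=\sum_l n_{il}\gamma_l$ with integers $n_{il}$ and $\Q$-linearly independent $\gamma_l\in C$. With $y_l=\prod_i z_i^{n_{il}}$ we get
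\[
\sum_l\gamma_l\,\dd y_l/y_l=\dd\Big(\sum_i c_iu_i\Big).
\]
By \citet[Proposition~4]{ros}, an identity of this form with $\Q$-linearly independent $\gamma_l\in C$ forces each $y_l$ to be algebraic over $C$. Then $\partial y_l=0$ for all $\partial$, so $\sum_i n_{il}u_i\in C$. Hence all $n_{il}$ vanish, a contradiction.
\end{proof}

A derivation $\partial:\R\to\R$ is an \emph{E-derivation} if $\partial e^a=e^a\partial a$ for all $a$. For $S\subset\R$, let $\operatorname{ecl}(S)$ be the set of coordinates of nonsingular real solutions of square systems of exponential polynomial equations over $S$. Such solutions are isolated, so $\operatorname{ecl}(S)$ is countable when $S$ is. By \citet[Theorem~1.1]{kirby}, $\operatorname{ecl}(S)$ is the common kernel of the E-derivations that vanish on $S$; for the real field this goes back to Wilkie. Our assumption on the constants is that $C=\operatorname{ecl}(C)$.

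\begin{proof}[Proof of Lemma~\ref{lem:operator}]
Consider the set of $\theta$ with $\theta_i\in\operatorname{ecl}(C\cup\{\theta_j:j\ne i\})$. It is a countable union of projections of locally closed sets, so it is measurable. It meets each line parallel to the $i$th axis in a countable set, so it is null. Thus for almost all $\theta$ there are E-derivations $\partial_1,\dots,\partial_n$ that vanish on $C$ and satisfy $\partial_i\theta_j=\delta_{ij}$.

Let $\Omega$ be the quotient of $\Omega_{\R/C}$ by the span of the $\dd\theta_j$. To prove (i), suppose that $\sum r_l\,\omega(a_l)=\sum r'_j\,\dd\theta_j$ in $\Omega_{\R/C}$. Applying the functional $\partial_i$ gives $r'_i=0$. Proposition~\ref{prop:ax}, applied to all E-derivations vanishing on $C$, then gives $r_l=0$.

Now choose real numbers $a_\lambda$ that form a $\Q$-basis of $\R/C$. By (i) there is a linear operator $A$ on $\Omega$ with $A\omega(a_\lambda)=\dd a_\lambda$ for all $\lambda$. Both $\omega$ and $\dd$ are $\Q$-linear and vanish on $C$, so (ii) follows.
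\end{proof}

\subsection{Removing limits}

We use the field $\TT$ of logarithmic-exponential series, through the following properties \citep{dmm1,dmm2}.
\begin{itemize}
\item $\TT$ is an elementary extension of the ordered field $\R$ with its exponential function.
\item $\TT$ is an ordered subfield of a Hahn field $\R((\mathfrak M))$. This is the field of formal series $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support in an ordered abelian group $\mathfrak M$ of monomials.
\item For infinitesimal $\varepsilon\in\TT$, we have $e^\varepsilon=\sum_i\varepsilon^i/i!$ as a formal sum.
\end{itemize}
Let $\mathcal O$ be the ring of finite elements of the Hahn field, $\mathfrak o$ its ideal of infinitesimals, and $\st:\mathcal O\to\R$ the standard part. Let $\val(f)$ be the leading monomial of $f\ne0$. We write the group of values additively. For $u\in\TT$ we have $\val(e^u)=0$ if and only if $u$ is finite, and then $\st(e^u)=e^{\st u}$.

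\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Take a network of depth at most $k$ with $P$ parameters that approximates $\G$ arbitrarily well. This is a first-order statement about the real exponential field, so it holds in $\TT$. Choosing an infinitesimal error gives $w\in\TT^P$ at which the outputs are finite and have standard parts $\G_x$.

The level of an $\exp$ or $\log$ gate is the largest number of such gates on a path ending at it, itself included. Let $u_g$ be the input of $g$ if it is an $\exp$ gate, and the output of $g$ if it is a $\log$ gate. Let $V_j$ be the $\Q$-span of $C$ and the $u_g$ of levels at most $j$. Let $F_j$ be the relative algebraic closure in $\TT$ of $C(w,V_j,\exp V_j)$. The inputs of the gates of level $j$ lie in $F_{j-1}$, and the outputs of the network lie in $F_k$.

Add the gates in order of level. Each raises the transcendence degree by at most one, and does not raise it if $u_g$ is in the span of $C$ and the earlier $u_{g'}$. Therefore
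\begin{equation}\label{eq:upper}
\trdeg(F_j/C)\le P+\dim(V_j/C).
\end{equation}
In this proof $\dim$ means dimension over $\Q$. Put
\[
\bar F_j=\st(F_j\cap\mathcal O),\quad U_j=\st(V_j\cap\mathcal O),\quad H_j=\val(F_j^\times),\quad H'_j=\val(\exp V_j),\quad m_j=\dim(V_j\cap\mathfrak o).
\]
The chain $V_j\supset V_j\cap\mathcal O\supset C\oplus(V_j\cap\mathfrak o)\supset C$ shows that
\begin{equation}\label{eq:split}
\dim(V_j/C)=\dim H'_j+\dim(U_j/C)+m_j .
\end{equation}

\emph{Step 1: a valuation inequality.} We claim that
\begin{equation}\label{eq:val}
\trdeg(\bar F_j/C)+\dim H_j+m_j\le\trdeg(F_j/C).
\end{equation}
For a derivation $\delta$ of $\R$ vanishing on $C$ and a homomorphism $\chi:\mathfrak M\to(\R,+)$, put
\[
\partial_{\delta,\chi}\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\big(\delta c_{\mathfrak m}+\chi(\mathfrak m)c_{\mathfrak m}\big)\mathfrak m .
\]
These maps are derivations of the Hahn field and commute with formal sums. Hence $\partial e^\varepsilon=e^\varepsilon\partial\varepsilon$ for each of them and every infinitesimal $\varepsilon\in\TT$. Their common kernel is $C$, because $\mathfrak M$ is torsion free and $C$ is closed. By Proposition~\ref{prop:ax}, a basis $\varepsilon_1,\dots,\varepsilon_{m_j}$ of $V_j\cap\mathfrak o$ gives independent forms $\omega(\varepsilon_i)$. Every functional $\partial_{\delta,\chi}$ annihilates these forms.

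Take $t_1,\dots,t_p\in F_j\cap\mathcal O$ whose standard parts are algebraically independent over $C$, and $t_{p+1},\dots,t_{p+q}\in F_j^\times$ whose values are $\Q$-linearly independent. If $t$ has leading term $c\,\mathfrak m$, then $\partial_{\delta,\chi}t/t$ is finite with standard part $\delta c/c+\chi(\mathfrak m)$. Choose $p$ derivations $\partial_{\delta,0}$ for which these standard parts on $t_1,\dots,t_p$ form the identity matrix. Choose $q$ derivations $\partial_{0,\chi}$ with the same property on $t_{p+1},\dots,t_{p+q}$. The standard part of the resulting square matrix $(\partial_it_l/t_l)$ is block triangular with identity blocks on the diagonal, so the matrix is invertible. Consequently the $p+q$ forms $\dd t_l$ and the $m_j$ forms $\omega(\varepsilon_i)$ are jointly independent. They all lie in the span of $\dd F_j$, which proves \eqref{eq:val}.

Define
\[
\alpha_j=\trdeg(\bar F_j/C)-\dim(U_j/C),\qquad \beta_j=\dim(H_j/H'_j).
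\]
Equations \eqref{eq:upper}--\eqref{eq:val} give $\alpha_j+\beta_j\le P$. The field $\bar F_j$ contains $C(U_j,\exp U_j)$. By Proposition~\ref{prop:ax} for the E-derivations of $\R$ vanishing on $C$, this subfield has transcendence degree at least $\dim(U_j/C)$ over $C$. Hence
\begin{equation}\label{eq:alpha}
\trdeg\big(\bar F_j\big/C(U_j,\exp U_j)\big)\le\alpha_j .
\end{equation}

\emph{Step 2: choosing real parameters.} We enlarge a set $w'\subset\R$ in stages so that $\bar F_j\subset K_j(w')$. Since $U_0=C$, the stage $j=0$ needs $\alpha_0$ numbers.

Let $j\ge1$. Write $V_j=V'+V''$, where $V'$ is spanned by $V_{j-1}$ and the inputs of the $\exp$ gates of level $j$, and $V''$ is spanned by the outputs of the $\log$ gates of level $j$. Then $V'\subset F_{j-1}$ and $\exp V''\subset F_{j-1}$. On the space of pairs $(a,b)\in V'\times V''$ with $a+b$ finite, consider the $\Q$-linear map
\[
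(a,b)\longmapsto\val(e^b)+H'_{j-1}\in H_{j-1}/H'_{j-1}.
\]
Its kernel has codimension at most $\beta_{j-1}$. For a pair in the kernel there is $c\in V_{j-1}$ with $b-c$ finite. Then $a+c$ is finite too, and
\[
\st(a+b)=\st(a+c)+\log\st(e^{b-c}),\qquad\text{with }\st(a+c),\ \st(e^{b-c})\in\bar F_{j-1}.
\]
So $\st(a+b)$ and its exponential both lie in $K_j(w')$. The space $U_j$ is spanned by these numbers and at most $\beta_{j-1}$ others, which we add to $w'$. Now $U_j$ and $\exp U_j$ lie in $K_j(w')$. By \eqref{eq:alpha}, adding at most $\alpha_j$ further numbers gives $\bar F_j\subset K_j(w')$.

In total $|w'|\le\alpha_0+\sum_{j=1}^k(\beta_{j-1}+\alpha_j)\le(k+1)P$. Every $\G_x$ lies in $\bar F_k\subset K_k(w')$.
\end{proof}

\subsection{Two tools for computing path ranks}

\begin{statement}\label{prop:tower}
Let $u_1,\dots,u_m$ be analytic functions of $\theta\in\R^n$ that are linearly independent modulo constants and belong to $F=\R(\theta,e^{u_1},\dots,e^{u_m})$. Then the $e^{u_i}$ are algebraically independent over $\R(\theta)$.
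\end{statement}

\begin{proof}
Apply Proposition~\ref{prop:ax} to the fraction field of the analytic functions, with the partial derivatives. The forms $\omega(u_i)$ are independent and are annihilated by these derivatives. Together with the $\dd\theta_j$ they give $m+n$ independent forms in the span of $\dd F$. So $\trdeg(F/\R)=m+n$.
\end{proof}

\begin{statement}\label{prop:restrict}
Let $\psi_\tau:\R^{n'}\to\R^n$ be maps such that all $u_g\circ\psi_\tau$ and all $J_j\circ\psi_\tau$ converge pointwise as $\tau\to0$. Then $\rho_s$ is at least the number defined by \eqref{eq:rho} from the limits.
\end{statement}

\begin{proof}
The map $u\mapsto\lim u\circ\psi_\tau$ is linear on the span of $1$ and the $u_g$, and it respects the quotient by the lower levels. Replacing the $u_g$ by their limits therefore cannot increase the dimension in \eqref{eq:rho}. Passing to the limit in the coefficients cannot increase it either, by lower semicontinuity of rank.
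\end{proof}

In particular, we may pass to a narrower network by setting all weights of the extra units to zero. The arguments of the extra gates then vanish, and no path from a retained gate enters them.

\subsection{Recurrent networks}

\begin{proof}[Proof of Lemma~\ref{lem:rnn}]
\emph{Tanh RNN.} For every word $q$ of length $t-1$, token $a$ and neuron $i$, introduce a gate of level $t$ with argument $u_{qa,i}=2(Wh_q+b_a)_i$. Put $B_{a,i}=e^{2b_{a,i}}$ and $E_{q,i}=e^{2(Wh_q)_i}$, so that $E_{q,i}=1$ for the empty word. Then
\begin{equation}\label{eq:h}
h_{qa,i}=1-\frac{2}{1+B_{a,i}E_{q,i}} .
\end{equation}

We claim that the functions $b_{a,i}$ and $(Wh_q)_i$, for $1\le|q|\le t$, are linearly independent modulo constants. This is clear for $t=0$. Suppose that it holds for $t$. By Proposition~\ref{prop:tower}, the corresponding $B_{a,i}$ and $E_{q,i}$ are algebraically independent over $\R(\theta)$. The denominators in \eqref{eq:h} with $|q|\le t$ are then pairwise nonassociate irreducible polynomials. So $1$ and the $h_{p,i}$ with $1\le|p|\le t+1$ are linearly independent over $\R(\theta)$. If a real combination $\sum\lambda_{p,i}(Wh_p)_i$ belongs to $\R(\theta)$, it follows that $\sum_i\lambda_{p,i}W_{il}=0$ identically for all $p$ and $l$. Hence $\lambda=0$, which proves the claim for $t+1$.

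Fix $s\ge2$. The class $[u_{qa,i}]=2[(Wh_q)_i]$ does not depend on $a$, and these classes are independent as $(q,i)$ varies with $|q|=s-1$. The matrix in \eqref{eq:rho} is therefore block diagonal, with one block for each $q$. The rows of a block are indexed by $(x_s,\dots,x_T)$ and equal
\[
\tfrac12\,v^\top\Delta_TW\Delta_{T-1}W\cdots W\Delta_s,\qquad \Delta_t=\diag(1-h_t^2).
\]
Replace $W$ by $\tau W$, divide by $\tau^{T-s}$, and let $\tau\to0$. Then $\Delta_t$ tends to $\Delta(x_t)$, where $\Delta(a)=\diag(1-\tanh^2b_a)$ can be any diagonal matrix with diagonal entries in $(0,1]$.

Number the tokens $0,\dots,M-1$, choose distinct $\zeta_1,\dots,\zeta_R\in(0,1)$, and let $r_m=(\zeta_1^m,\dots,\zeta_R^m)$. The row vectors $r_0,\dots,r_{R-1}$ form a basis. Set $\Delta(a)=\diag(r_a)$ and $v^\top=r_0$, and define $W$ by $r_mW=r_{Mm}$ for $m<R$. The limiting row is then $\frac12r_m$ whenever $m=\sum_{t\ge s}x_tM^{t-s}$ is less than $R$. So for small $\tau\neq0$, each of the $M^{s-1}$ blocks has rank at least $\min(R,M^{T-s+1})$, as required.

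\emph{LSTM.} Put $\kappa_{\mathsf g}=2$, and $\kappa_\gamma=1$ for the other three values of $\gamma$. The gates of level $2t-1$ have the coordinates of $\kappa_\gamma y^\gamma_t$ as arguments, and those of level $2t$ have the coordinates of $2c_t$. By Proposition~\ref{prop:restrict} we may take $R=1$. Consider the following groups of functions:
\[
\{b^\gamma_a\},\quad\{c_q\}_{|q|=1},\quad\{W^\gamma h_q\}_{|q|=1},\quad\{c_q\}_{|q|=2},\quad\{W^\gamma h_q\}_{|q|=2},\quad\dots
\]
The first $s$ groups have the same span as the arguments of levels at most $s$. Let $B^\gamma_a=\exp(\kappa_\gamma b^\gamma_a)$, $Z_q=\exp(2c_q)$ and $E^\gamma_q=\exp(\kappa_\gamma W^\gamma h_q)$. Each listed function is rational over $\R(\theta)$ in these exponentials of the preceding groups.

We show by induction that the listed functions are linearly independent modulo constants. If this holds for the groups so far, their exponentials are algebraically independent over $\R(\theta)$ by Proposition~\ref{prop:tower}. Suppose the next group consists of cell states. Then $c_{qa}$ has a pole along $1+B^{\mathsf g}_aE^{\mathsf g}_q$, and no other function in this or an earlier group does. Suppose instead that it consists of the $W^\gamma h_q$. Then $h_q$ has a pole along $1+Z_q$, which is shared by no other $h_{q'}$ with $|q'|=|q|$ and by no earlier function. Moreover, the four variables $W^\gamma$ are linearly independent over $\R$. In both cases the induction step follows.

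Now take $W^{\mathsf i}=W^{\mathsf f}=W^{\mathsf o}=0$ and $W^{\mathsf g}=v=1$ in the coefficients $\Pi$. From the gate of $c_t$, or of $y^{\mathsf g}_t$, there is exactly one path of nonzero weight to the output through all later levels. It alternates between these two kinds of gates. Let $t=\lfloor s/2\rfloor$, and let $q$ be the prefix of $x$ of length $t$. For even $s$, the element of \eqref{eq:rho} belonging to $x$ is a nonzero multiple of $[c_q]$. For odd $s$, it is a nonzero combination of the four classes $[W^\gamma h_q]$. Different prefixes give independent elements, so $\rho_s\ge M^t$.
\end{proof}

\subsection{Transformers and feedforward networks}

\begin{proof}[Proof of Lemma~\ref{lem:tf}]
Give each input $x$ its own copy of all gates. It suffices to find, for each $x$, a gate $g(x)$ of level $2$ in its copy such that
\begin{enumerate}
\item[(1)] $u_{g(x)}$ is not in the span of $1$ and all other arguments of levels $1$ and $2$;
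\item[(2)] $\Pi_{x,g(x)}$ is not identically zero.
\end{enumerate}
Indeed, by analyticity all the coefficients in (2) are nonzero at a common $\theta$. By (1), the $M^T$ elements in \eqref{eq:rho} are then independent.

\emph{Feedforward networks.} The arguments are twice the pre-activations, and the level is the number of the layer. Restrict to width one. The functions $B_{t,a}=e^{2b_{t,a}}$ are algebraically independent over $\R(\theta)$. The argument of level $2$ for $x$ has a pole along the irreducible polynomial $1+\prod_tB_{t,x_t}$, and no other argument of level $1$ or $2$ does. This gives (1). There is a single path to the output, and its weight is nonzero when all weights are nonzero. This gives (2).

\emph{Transformers: reduction to a scalar model.} There is one gate for every attention score, and one with argument $-Q(y)$ for every smooth activation $\phi(y)$. The level of a gate is the number of its sublayer, counting only sublayers that contain gates.

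If normalization is present, multiply the embeddings and all $W_O,W_2,b_2$ by $\tau$. Set all gains to $\sqrt\epsilon/\tau$ and any normalization biases to zero. The stream becomes $z=\tau\tilde z$, and RMS normalization becomes
\[
\nu(z)=\tilde z\big/\sqrt{1+\tau^2\|\tilde z\|^2/(\epsilon R)} .
\]
The formulas for the arguments and scores are now analytic in $\tau$, and at $\tau=0$ they define the network without normalization. Layer normalization tends in the same way to subtraction of the mean. Next keep one head and one hidden unit in each block, and confine the stream to a line. For layer normalization, choose a line of vectors with mean zero. In the ReLU case also set $W_2=0$ and $b_2=0$.

By Proposition~\ref{prop:restrict}, it remains to check (1) and (2) for the scalar model with initial stream $y_j=e_{x_j}+p_j$, score $z_T$, and sublayers
\[
z_i\leftarrow z_i+\lambda\sum_{j\in S(i)}\alpha_{ij}z_j,\quad\alpha_{ij}\propto e^{z_iz_j},\qquad\qquad z_i\leftarrow z_i+\lambda\,\phi(z_i+1).
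\]
The second sublayer is present only in the smooth case. The weights are the $e_a$, the $p_j$ and $\lambda$. Write $z_{x,i}$ for the stream after the first attention sublayer. In the ReLU case, let $g(x)$ be the gate of the second block with argument $z_{x,T}^2$. In the smooth case, let $g(x)$ be the gate with argument $-Q(z_{x,T}+1)$.

\emph{Condition (1).} It is enough to check it at $\lambda=1$. By Proposition~\ref{prop:tower}, the exponentials of the quadratic monomials in the $e_a$ and $p_j$ are algebraically independent over $\R(e,p)$. We work in the ring of Laurent polynomials in these exponentials over $\R(e,p)$, which is a unique factorization domain. We have
\[
z_{x,i}=y_i+\frac{\sum_{j\in S(i)}y_j\exp(y_iy_j)}{Z_{x,i}},\qquad Z_{x,i}=\sum_{j\in S(i)}\exp(y_iy_j).
\]
The denominator $Z_{x,i}$ is a linear form in the distinct variables $\exp(p_ip_j)$, $j\in S(i)$, whose coefficients are units not involving these variables. So it is prime if $|S(i)|\ge2$ and a unit otherwise. The same applies to the numerator. Two such forms in the same variables are associate only if their coefficients are proportional. Since the $y_j$ are distinct, $Z_{x,T}$ does not divide its numerator. Hence $z_{x,T}$ has a simple pole along $Z_{x,T}$.

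No other $z_{x',i}$ has this pole. For $i<T$, the variable $\exp(p_T^2)$ is absent from $Z_{x',i}$, whereas $Z_{x,T}$ has terms of degrees $0$ and $1$ in it. For $i=T$, let $y'$ be the initial stream of $x'$. Proportionality would make the quadratic form $y'_Ty'_j-y_Ty_j$ independent of $j$. Comparing the coefficients of $p_1$ for $j=1$ and $j=T$ gives $x'_T=x_T$. The form then vanishes for $j=T$, hence for all $j$, and so $x'=x$.

The arguments of level $1$ lie in $\R(e,p)$. In the ReLU case, the arguments of level $2$ are the products $z_{x',i}z_{x',j}$, and only $u_{g(x)}$ has a double pole along $Z_{x,T}$. In the smooth case, only $u_{g(x)}$ has a pole there at all. This proves (1).

\emph{Condition (2).} Fix $x$. Let $X_l$ be the derivative of the arguments of level $l$ with respect to the stream entering that sublayer. Let $Y_l$ be the derivative of the stream leaving it with respect to the logarithms of the outputs of its gates. If $r=(0,\dots,0,1)$, then the row of $\Pi$ for $x$ is
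\[
r\,(Y_DX_D)\cdots(Y_3X_3)\,Y_2 .
\]
Choose the $p_j$ so that $y_T=0$ and $y_j=1$ for $j<T$. Divide every $Y_l$ by $\lambda$, and let $\lambda\to0$. The stream tends to $y$ in every sublayer, and the attention weights at position $T$ become uniform. Put $\bar y=(T-1)/T$.

In an attention sublayer, the limiting row $rY_l$ is supported on the gates $(T,j)$, where it has entries $(y_j-\bar y)/T$. The gradient of $z_Tz_j$ at $y$ is $y_j\,r$, because $y_T=0$. Hence in the limit
\[
rY_lX_l=\frac1T\sum_j(y_j-\bar y)\,y_j\;r=\frac{T-1}{T^2}\;r .
\]
In a smooth sublayer the limit of $Y_lX_l$ is diagonal, with last entry $Q'(1)e^{-Q(1)}/(1+e^{-Q(1)})^2\ne0$. So the limiting row of $\Pi$ is a nonzero multiple of $rY_2$. The entry of $rY_2$ at $g(x)$ is $-\bar y/T$ in the ReLU case and $-e^{-Q(1)}/(1+e^{-Q(1)})^2$ in the smooth case. Both are nonzero, which proves (2).
\end{proof}

\end{document}
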